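# A MIDPOINT PROOF OF CONVERGENCE FOR SKETCHED ROBUST AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected Dimensionality Reduction (PDR) runs a Byzantine-robust aggregator on random sketches of the client gradients and applies the resulting weights to the original gradients. We give a short proof of its convergence theorem. Each iterate is the midpoint of two points, one carrying only the aggregation error and the other only the sampling noise. Convexity separates the two, after which one square is completed and one variance is computed. The resulting non-convex bound is at most half of the original and allows twice the step size. The same midpoint gives the strongly convex theorem, with a quarter of the error floor and no logarithm. Like the original proof, we condition on an event of probability at least $1-\delta$ on which every sketch succeeds. We justify this conditioning, and show that averaging with the sketches held fixed would make the statement false.

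## 1 INTRODUCTION

Robust rules such as Krum (Blanchard et al., 2017) protect federated learning by comparing the uploaded gradients with one another. PDR makes these comparisons in a random low-dimensional image. The main theorem of Anonymous (2026, Theorem 3.8), which we call the *source paper*, says that this costs little. For an $L$-smooth objective and steps $\eta^t\le 1/(4L)$, with probability at least $1-\delta$,

$$
\frac{\sum_t\eta^t\,\mathbb E\|\nabla F(w^t)\|^2}{\sum_t\eta^t}\le \frac{4(F(w^0)-F^\star)}{\sum_t\eta^t}+2\Delta_\epsilon+\frac{4L\sum_t(\eta^t)^2}{\sum_t\eta^t}\,(\Delta_\epsilon+\omega\sigma^2). \tag{1}
$$

Here $\Delta_\epsilon$ bounds the mean squared aggregation error and $\omega\sigma^2$ bounds the variance of the honest average. The adversary may correlate these two errors, yet a proof must keep the second out of the error floor. The source paper estimates the linear and quadratic terms of the smoothness inequality separately. It takes the conditional mean of the aggregation error, applies Young's and Jensen's inequalities, decomposes the second moment of the update, and absorbs a leftover gradient term.

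Other analyses offer several routes. The shortest treats the whole update as an inexact gradient and completes a square (Li et al., 2021); see Gaucher et al. (2026) for robust aggregation as an inexact oracle. Used alone, this leaves the sampling variance in the floor and does not give (1). The PDR bound of Zuo et al. (2026) has such a term. Closest to our argument is Lemma 2 of Ajalloeian & Stich (2020), which completes the square at the conditional mean of the update. To use it here, one must split the aggregation error into a conditional bias and a fluctuation, and then bound the variance of a sum of correlated noises. Ruan et al. (2026) prove bounds of the form (1) without sketching, together with lower bounds on the floor. Otsuka et al. (2026) track a virtual sequence in which the honest average replaces the aggregate. Xia et al. (2025) and Shestakov et al. (2026) analyze random projections in other robust protocols.

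Our proof uses one observation. Write the update direction as $a+e+z$, with true gradient $a$, aggregation error $e$ and sampling noise $z$. Then

$$
w-\eta(a+e+z)\quad\text{is the midpoint of}\quad w-2\eta(a+e)\quad\text{and}\quad w-2\eta z .
$$

The quadratic upper bound on $F$ is convex even when $F$ is not, so it suffices to evaluate it at the two endpoints. Neither endpoint contains both errors, and their correlation never enters.

This paper provides the following.

- **A shorter proof of a stronger bound.** The descent argument (Appendix C) needs no conditional bias, no bias–variance decomposition of the update, no absorption step and no second sequence to track.
- **The strongly convex theorem from the same midpoint.** The squared distance to the minimizer replaces the quadratic upper bound. The transient rate improves from $\tilde{\mathcal O}(1/T)$ to $\mathcal O(1/T)$.
- **A precise probability statement.** The source paper adopts the convention that conditioning on successful sketches leaves the mini-batches unbiased. We construct an event for which this is exactly true. A reader who accepts the convention can skip this step.

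## 2 METHODOLOGY

We recall the model and algorithm of the source paper. Norms are Euclidean, and sums over $t$ run from $0$ to $T-1$.

### 2.1 PROBLEM SETUP

**FL optimization problem:** There are $M$ clients, and those in a fixed set $\mathcal H$ are honest. Client $m$ has $S_m$ samples and a differentiable local loss $F_m:\mathbb R^p\to\mathbb R$. The objective is

$$
F=\sum_{m\in\mathcal H}\lambda_mF_m,\qquad \lambda_m=\frac{S_m}{\sum_{i\in\mathcal H}S_i}. \tag{2}
$$

We take $F^\star=\inf F$ to be finite, since otherwise (1) says nothing.

**Byzantine attacks:** The remaining clients hold a fraction $b<1/2$ of the data. Their uploads may depend on their own random choices and on everything that has happened so far, including the current honest mini-batches.

**Robust aggregator:** We use the source paper's weighted form of the condition of Karimireddy et al. (2022) and Gorbunov et al. (2023). As in the source paper, the inputs need not be independent.

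**Definition 2.1 ($(b,c)$-robustness).** A rule $\mathrm{RAgg}$ is $(b,c)$-robust if, for all random vectors $v_1,\dots,v_M\in\mathbb R^k$,

$$
\mathbb E\Big\|\mathrm{RAgg}(v_1,\dots,v_M)-\sum_{m\in\mathcal H}\lambda_mv_m\Big\|^2\le cb\max_{i,j\in\mathcal H}\mathbb E\|v_i-v_j\|^2. \tag{3}
$$

### 2.2 ALGORITHM

PDR takes a $(b,c)$-robust rule that computes weights and returns the corresponding convex combination of its inputs. The rule may use fresh internal coins. Fix $w^0$ and positive step sizes $\eta^t$.

**Algorithm 1: round $t$ of PDR.**

1. Each honest client uploads a mini-batch gradient $g_m^t$ at $w^t$. The other clients upload arbitrary vectors $g_m^t$.
2. The server then draws a matrix $P^t\in\mathbb R^{k\times p}$.
3. It runs $\mathrm{RAgg}$ on $P^tg_1^t,\dots,P^tg_M^t$ and records the weights $\alpha_m^t$.
4. It sets

$$
g^t=\sum_{m=1}^M\alpha_m^tg_m^t,\qquad w^{t+1}=w^t-\eta^tg^t. \tag{4}
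$$

## 3 THEORETICAL RESULTS

We list the hypotheses, then state two lemmas and the two convergence theorems.

### 3.1 ASSUMPTIONS

These are the hypotheses of the source paper, except that we impose the first two only on $F$ and not on each sample loss. The independence in Assumption 3.3 is used in its Appendices B and C.

**Assumption 3.1 (Smoothness).** For all $v,w$,

$$
F(v)\le Q_w(v):=F(w)+\langle\nabla F(w),v-w\rangle+\tfrac L2\|v-w\|^2. \tag{5}
$$

**Assumption 3.2 (Strong convexity; used only in Theorem 3.10).** For some $\mu>0$ and all $v,w$,

$$
F(v)\ge F(w)+\langle\nabla F(w),v-w\rangle+\tfrac\mu2\|v-w\|^2. \tag{6}
$$

**Assumption 3.3 (Sampling).** Given the history before round $t$, the honest uploads $g_m^t$ are independent, with means $\nabla F_m(w^t)$ and mean squared deviations at most $\sigma^2$.

**Assumption 3.4 (Heterogeneity).** For all $w$ and all $m\in\mathcal H$, $\|\nabla F_m(w)-\nabla F(w)\|\le\kappa$.

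**Assumption 3.5 (Embedding).** Fix $\epsilon,\delta\in(0,1)$, and let $\mathcal E^t$ be the event that

$$
(1-\epsilon)\|v\|^2\le\|P^tv\|^2\le(1+\epsilon)\|v\|^2\qquad\text{for all }v\in\operatorname{span}\{g_1^t,\dots,g_M^t\}. \tag{7}
$$

Given everything that precedes the draw of $P^t$, this event has probability at least $1-\delta/T$.

Gaussian and sparse sign matrices with enough rows are the standard examples (Nelson & Nguyên, 2013; Woodruff, 2014). The convergence proofs use no property of either construction beyond Assumption 3.5.

### 3.2 CONVERGENCE ANALYSIS

The constants in (1) are

$$
\Delta_\epsilon=2cb\,\frac{1+\epsilon}{1-\epsilon}\,(\sigma^2+2\kappa^2),\qquad \omega=\sum_{m\in\mathcal H}\lambda_m^2. \tag{8}
$$

The source proof conditions on $\mathcal E=\bigcap_t\mathcal E^t$ and continues to use Assumption 3.3. This needs care, because the chance that a sketch succeeds may depend on the mini-batches. The first lemma makes the step valid.

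**Lemma 3.6 (The good event).** *Suppose Assumptions 3.3 and 3.5 hold. Adjoin to the probability space $T$ independent uniform variables, which the algorithm never sees. There is an event $\mathcal G\subseteq\mathcal E$ with $\mathbb P(\mathcal G)\ge1-\delta$ such that, writing $\mathbb E_{\mathcal G}=\mathbb E[\,\cdot\mid\mathcal G]$:*

1. *Conditionally on $\mathcal G$, Assumption 3.3 still holds, and so does (3) for each call to $\mathrm{RAgg}$.*
2. *Every nonnegative function $X$ of the run satisfies $\mathbb E[X\mid\mathcal E]\le\mathbb E_{\mathcal G}X/(1-\delta)$.*

*Proof.* See Appendix A. □

Define the honest average, the sampling noise and the aggregation error by

$$
\bar g^t=\sum_{m\in\mathcal H}\lambda_mg_m^t,\qquad z^t=\bar g^t-\nabla F(w^t),\qquad e^t=g^t-\bar g^t. \tag{9}
$$

**Lemma 3.7 (The two errors).** *Under Assumptions 3.3–3.5,*

$$
\mathbb E_{\mathcal G}[z^t\mid w^t]=0,\qquad \mathbb E_{\mathcal G}\|z^t\|^2\le\omega\sigma^2,\qquad \mathbb E_{\mathcal G}\|e^t\|^2\le\Delta_\epsilon. \tag{10}
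$$

*Proof.* See Appendix B, which condenses the source paper's computation. □

Both theorems rest on (10) and on the following way of writing (4):

$$
w^{t+1}=\frac{x^t+y^t}{2},\qquad x^t=w^t-2\eta^t\big(\nabla F(w^t)+e^t\big),\qquad y^t=w^t-2\eta^tz^t. \tag{11}
$$

**Theorem 3.8 (Non-convex case).** *Suppose Assumptions 3.1 and 3.3–3.5 hold, and $\eta^t\le1/(2L)$ for all $t$. Then, conditionally on the event $\mathcal G$ of probability at least $1-\delta$,*

$$
\frac{\sum_t\eta^t\,\mathbb E_{\mathcal G}\|\nabla F(w^t)\|^2}{\sum_t\eta^t}\le\frac{2(F(w^0)-F^\star)}{\sum_t\eta^t}+\Delta_\epsilon+\frac{2L\sum_t(\eta^t)^2}{\sum_t\eta^t}\,\omega\sigma^2. \tag{12}
$$

*Proof.* See Appendix C. □

**Remark 3.9 (Relation to the source theorem).**

- **Strength:** The right side of (12) is at most half that of (1). Thus (1) follows for every $\delta\in(0,1)$ and every step sequence allowed there.
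- **Rate:** For $\eta^t=1/(2L\sqrt T)$, the bound is $\Delta_\epsilon+\big(4L(F(w^0)-F^\star)+\omega\sigma^2\big)/\sqrt T$.
- **Conditioning on $\mathcal E$ itself:** If $\delta\le1/2$, the spare factor of two pays for Lemma 3.6(2). Hence (1) also holds with $\mathbb E[\,\cdot\mid\mathcal E]$, a statement that involves no auxiliary variables.
- **Fixed sketches:** One could instead read (1) as saying that, for most values of $(P^0,\dots,P^{T-1})$, the average over the remaining randomness obeys the bound. That statement is false, as Appendix E shows.

**Theorem 3.10 (Strongly convex case).** *Suppose Assumptions 3.1–3.5 hold. Let $w^*$ minimize $F$, and put $r_t=\mathbb E_{\mathcal G}\|w^t-w^*\|^2$. If $\eta^t\le1/(2L)$, then*

$$
r_{t+1}\le(1-\eta^t\mu)\,r_t+\frac{\eta^t}{\mu}\Delta_\epsilon+2(\eta^t)^2\omega\sigma^2. \tag{13}
$$

*For $\eta^t=\frac{2}{\mu(t+\gamma)}$ with $\gamma=4L/\mu$, and with $N=T+\gamma-1$,*

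$$
r_T\le\Big(\frac{\gamma-1}{N}\Big)^2r_0+\frac{\Delta_\epsilon}{\mu^2}+\frac{8\omega\sigma^2\,T}{\mu^2N^2}. \tag{14}
$$

*Proof.* See Appendix D. □

**Remark 3.11.**

- **Strength:** In Theorem 3.10 of the source paper, the two right sides are
$$
\Big(1-\frac{\eta^t\mu}2\Big)r_t+\frac{2\eta^t}{\mu}\Delta_\epsilon+2(\eta^t)^2(\Delta_\epsilon+\omega\sigma^2)
$$
and
$$
\frac{\gamma-1}{N}\,r_0+\frac{4\Delta_\epsilon}{\mu^2}+\frac{8(\Delta_\epsilon+\omega\sigma^2)}{\mu^2N}\ln\frac{N}{\gamma-1}.
$$
They dominate (13) and (14) term by term, since $T/N=1-\frac{\gamma-1}{N}\le\ln\frac N{\gamma-1}$.
- **The floors:** No argument that knows the errors only through (10) can lower our floors. Following Ajalloeian & Stich (2020), take $F(w)=\frac\mu2\|w\|^2$, $z^t=0$ and $e^t=-\mu w^0$, where $\|\mu w^0\|^2=\Delta_\epsilon$. The iterates then never move.

## 4 CONCLUSION

A PDR step is the average of an inexact gradient step and a step of pure noise. Bounding a convex quadratic at these two points proves both convergence theorems with smaller constants. The sketch and the aggregator enter only through (10), so the argument applies to any method whose errors satisfy those three relations.

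## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A–D prove the lemmas and theorems from the stated assumptions, and citations there only assign credit. The counterexample in Appendix E uses one published result, which is stated there.

## A PROOF OF LEMMA 3.6

We discard just enough successes to make the success probability constant. This is the splitting device of Athreya & Ney (1978) and Nummelin (1978).

Let $U^0,\dots,U^{T-1}$ be uniform on $[0,1]$, independent of each other and of the run. Reveal $U^t$ together with $P^t$. Let $\mathcal F^t$ be generated by everything revealed before $P^t$, and $\mathcal F^T$ by everything. Put $q=1-\delta/T$ and $\pi^t=\mathbb P(\mathcal E^t\mid\mathcal F^t)\ge q$. The variable $\pi^t$ does not depend on the uniforms. Define

$$
\mathcal G^t=\mathcal E^t\cap\{U^t\le q/\pi^t\},\qquad \mathcal G=\bigcap_t\mathcal G^t.
$$

Then $\mathbb P(\mathcal G^t\mid\mathcal F^t)=q$, so the tower rule gives

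$$
\mathbb P(\mathcal G\mid\mathcal F^t)=q^{T-t}\,\mathbf 1_{\mathcal G^0\cap\dots\cap\mathcal G^{t-1}},\qquad 0\le t\le T. \tag{15}
$$

In particular, $\mathbb P(\mathcal G)=q^T\ge1-\delta$.

By (15), the conditional probability of $\mathcal G$ changes only when a pair $(P^t,U^t)$ is revealed. By Bayes' rule, every other draw has the same law, given its past, whether or not we condition on $\mathcal G$. This applies to the mini-batches and to the coins of $\mathrm{RAgg}$. Since (3) holds for any law of the inputs, part 1 follows.

For part 2, the probability of $\mathcal G$ given the run is $\mathbf 1_{\mathcal E}\prod_t(q/\pi^t)\ge q^T\mathbf 1_{\mathcal E}$. Hence $\mathbb E_{\mathcal G}X\ge\mathbb E[X\mathbf 1_{\mathcal E}]\ge(1-\delta)\,\mathbb E[X\mid\mathcal E]$. □

## B PROOF OF LEMMA 3.7

Condition on $\mathcal G$, use Lemma 3.6(1), and drop the index $t$. Given $w$, the honest deviations $g_m-\nabla F_m(w)$ are independent and centered, so their variances add. This gives both claims about $z$. Since $\|\nabla F_i(w)-\nabla F_j(w)\|\le2\kappa$, it also gives $\mathbb E_{\mathcal G}\|g_i-g_j\|^2\le2\sigma^2+4\kappa^2$ for $i,j\in\mathcal H$.

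By linearity, $Pe$ is the error of $\mathrm{RAgg}$ on the inputs $Pg_m$. Both $e$ and $g_i-g_j$ lie in the span of the uploads. Applying (7), (3) and (7) in turn,

$$
(1-\epsilon)\,\mathbb E_{\mathcal G}\|e\|^2\le\mathbb E_{\mathcal G}\|Pe\|^2\le cb\max_{i,j\in\mathcal H}\mathbb E_{\mathcal G}\|P(g_i-g_j)\|^2\le cb(1+\epsilon)(2\sigma^2+4\kappa^2).\qquad\square
$$

## C PROOF OF THEOREM 3.8

Drop the index $t$ and write $a=\nabla F(w)$. Since $2L\eta\le1$, the values of $Q_w$ at the two endpoints in (11) satisfy

$$
\begin{aligned}
Q_w(x)-F(w)&\le-2\eta\langle a,a+e\rangle+\eta\|a+e\|^2=\eta\|e\|^2-\eta\|a\|^2,\\
Q_w(y)-F(w)&=-2\eta\langle a,z\rangle+2L\eta^2\|z\|^2.
\end{aligned} \tag{16}
$$

The function $Q_w$ is convex and lies above $F$, so $2F(w^{t+1})\le Q_w(x)+Q_w(y)$. Take expectations, first given $w$, which removes $\langle a,z\rangle$. By (10),

$$
2\,\mathbb E_{\mathcal G}F(w^{t+1})+\eta^t\,\mathbb E_{\mathcal G}\|\nabla F(w^t)\|^2\le2\,\mathbb E_{\mathcal G}F(w^t)+\eta^t\Delta_\epsilon+2L(\eta^t)^2\omega\sigma^2.
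$$

All terms are finite by induction, because $F\ge F^\star$. Sum over $t$, use $F(w^T)\ge F^\star$, and divide by $\sum_t\eta^t$. □

The first line of (16) is the usual completed square for an inexact gradient step (Ajalloeian & Stich, 2020; Li et al., 2021). Spending slack in the step size on the noise is also a familiar idea (Lan, 2012). The midpoint (11) lets us use the two together when $e$ depends on $z$.

## D PROOF OF THEOREM 3.10

Drop the index $t$ and put $\rho=1-2\eta\mu$. Since $\mu\le L$, we have $0\le\rho<1$.

**An exact gradient step contracts.** This fact is classical (see Nesterov, 2004), and we include a proof. Let

$$
\varphi(v)=\tfrac12\|v-w^*\|^2-2\eta\,\big(F(v)-F(w^*)\big).
$$

Inequality (5) at $w^*$ gives $\varphi\ge0$, and (6) gives

$$
\varphi(v')\le\varphi(v)+\langle\nabla\varphi(v),v'-v\rangle+\tfrac\rho2\|v'-v\|^2 .
$$

If $\rho>0$, take $(v,v')=(w,\,w-\nabla\varphi(w)/\rho)$ and then $(v,v')=(w^*,w)$ to obtain

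$$
\|\nabla\varphi(w)\|^2\le2\rho\,\varphi(w)\le\rho^2\|w-w^*\|^2.
$$

If $\rho=0$, then $\varphi\equiv0$ and the same bound holds.

**The midpoint.** We have $x-w^*=\nabla\varphi(w)-2\eta e$ and $2\eta=(1-\rho)/\mu$. By the triangle inequality and convexity of the square,

$$
\|x-w^*\|^2\le\Big(\rho\|w-w^*\|+(1-\rho)\frac{\|e\|}{\mu}\Big)^2\le\rho\|w-w^*\|^2+(1-\rho)\frac{\|e\|^2}{\mu^2}.
$$

For the other endpoint, (10) gives $\mathbb E_{\mathcal G}\|y-w^*\|^2\le r_t+4\eta^2\omega\sigma^2$. The squared distance to $w^*$ is convex, so

$$
2r_{t+1}\le(1+\rho)\,r_t+(1-\rho)\frac{\Delta_\epsilon}{\mu^2}+4\eta^2\omega\sigma^2,
$$

which is (13).

**Decaying steps.** Here $\gamma\ge4$ and $\eta^t\le\eta^0=1/(2L)$. Put $d_t=r_t-\Delta_\epsilon/\mu^2$, $C=8\omega\sigma^2/\mu^2$ and $n=t+\gamma\le N$. Then (13) reads $d_{t+1}\le(1-2/n)\,d_t+C/n^2$. Use quadratic weights, as in Lacoste-Julien et al. (2012):

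$$
n(n-1)\,d_{t+1}\le(n-1)(n-2)\,d_t+C\,\frac{N-1}{N}.
$$

Summing over $t$ and using $d_0\le r_0$ gives

$$
d_T\le\frac{(\gamma-1)(\gamma-2)}{N(N-1)}\,r_0+\frac{CT}{N^2}.
$$

Since $\frac{\gamma-2}{N-1}\le\frac{\gamma-1}{N}$, this proves (14). □

## E WHY THE SKETCHES CANNOT BE HELD FIXED

This appendix proves the last point of Remark 3.9 and is not needed for the theorems. A client who knows the sketch can hide an attack in its null space (see, e.g., RADAR, 2027). To spoil an expectation, it is enough to guess a null vector with positive probability.

**The sketch.** Consider matrices with independent columns, each having $s$ nonzero entries $\pm s^{-1/2}$ with random positions and signs. For any $\epsilon,\delta\in(0,1)$ there are $k$ and $s$, independent of $p$, such that this matrix is a $(1\pm\epsilon)$ embedding of any fixed subspace of dimension at most three with probability at least $1-\delta/2$ (Nelson & Nguyên, 2013). Take $M=3$ and $T=2$, and draw each $P^t$ afresh in this way, so that Assumption 3.5 holds. Choose $p>2^s\binom ks$. Then every possible $P^0$ has two equal columns.

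**The problem.** Let $u_1,\dots,u_p$ be the coordinate vectors. The three clients have equal data sizes, and $\mathcal H=\{1,2\}$. Every sample of client 1 has loss $\frac12\|w-u_1\|^2$, and every sample of client 2 has loss $\frac12\|w+u_1\|^2$. Thus $\nabla F(w)=w$, $L=\mu=\kappa=1$ and $\sigma=0$. Let $w^0=0$ and $\eta^0=\eta^1=1/4$.

**The rule.** Let $\mathrm{RAgg}$ return an input with the least total distance to the other two, that is, a vertex opposite a longest side of the triangle. The output is within $\|v_1-v_2\|$ of both $v_1$ and $v_2$, and hence of their average. So (3) holds with $b=1/3$ and $c=3$.

**The attack.** In round $0$, client 3 uploads $R(u_i-u_j)$ for a uniformly random pair $i<j$. It may use its own coins or read the pair from the index of an honest sample.

Fix any values of $P^0$ and $P^1$. With probability at least $2/p^2$, columns $i$ and $j$ of $P^0$ agree. The sketches are then $-P^0u_1$, $P^0u_1$ and $0$, where $\|P^0u_1\|=1$, so the rule selects client 3. In that case $\|\nabla F(w^1)\|^2=R^2/8$. Therefore

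$$
\mathbb E\big[\|\nabla F(w^1)\|^2\mid P^0,P^1\big]\ge\frac{R^2}{4p^2}.
$$

The right side of (1) does not depend on $R$. For large $R$, the fixed-sketch reading of (1) thus fails for every value of the sketches. □
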